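\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[The Tightest Convex Optimality Gap]{The Tightest Convex Optimality Gap for\\ Poisoning Attacks on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Costa, Pinheiro, and Schmidt recently encoded the training of a poisoned logistic regression by one convex inequality built from the Fenchel gap, so that only bilinear equations require spatial branching. We ask whether the Fenchel gap is the right function for this purpose and show that it is not. We compute the tightest convex function that can take its place. It needs two exponential cones per observation, adds no nonconvex terms, and gives a dual bound that is at least as strong at every node. The choice determines the order of growth of the branch-and-bound tree. Under a quadratic growth condition, the new formulation certifies $\eps$-optimality with $O(\log(1/\eps))$ nodes. For the Fenchel gap, and for every other smooth choice, we prove a polynomial lower bound that holds for arbitrary branching on variables. On instances with a single feature and $q$ poisoning points, the two tree sizes are $O(\log(1/\eps))$ and $\Theta(\eps^{-q/2})$. A closed-form estimate of the new root bound already improves on the published one-hour dual bounds for 13 of 32 benchmark instances.
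\end{abstract}

\keywords{Data poisoning, Logistic regression, Bilevel optimization, Representative functions, Spatial branch-and-bound, Cluster problem}
\subjclass[2020]{Primary 90C26; Secondary 90C57, 47H05, 62J12}

\maketitle

\section{Introduction}

In a poisoning attack, an adversary adds observations to a training set in order to damage the model fitted to it. A good attack shows that a model is vulnerable. To show that it is robust, one has to bound the damage of all attacks, which is a problem of global bilevel optimization.

Local methods for this problem go back to \citet{biggio} and \citet{mei}. \citet{steinhardt} obtain upper bounds from a minimax surrogate, and \citet{lu} derive a budget below which a given classifier cannot be induced. Neither approach refines its bound until it meets the value of the best attack.

\citet{cps} give an exact formulation for $\ell_2$-regularized logistic regression. With the softplus function~$\phi$, they enforce the sigmoid relations $\alpha=\phi'(\theta)$ by requiring the Fenchel gaps $\phi(\theta)+\phi^*(\alpha)-\alpha\theta$ to sum to zero. Stationarity turns this sum into a convex function, and the remaining nonconvex constraints are bilinear. Their dual bounds are far better than those of the direct formulation with sigmoid equations. Still, none of their runs closes the optimality gap.

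The Fenchel gap is not the only function for which this argument works. Convex functions that dominate $\alpha\theta$ and touch it exactly on the graph of a monotone operator are called representative functions. There is a smallest one \citep{fitzpatrick} and a largest one \citep{bs,penot}. \citet{rakoto} compute the smallest one for the softmax map and use it as a training loss. \citet{bdl} compute the largest one for the logarithm, and our computation for the sigmoid adapts their limiting argument. These papers do not consider bilevel or global optimization.

Fenchel duality is also used by \citet{chen} to reformulate hyperparameter optimization, and they point out that constraint qualifications fail. This degeneracy is familiar from value-function and gap-function reformulations, where exact penalization typically requires a square root \citep{yzz,hs}. We determine what it costs in a branch-and-bound tree, and we remove it without losing convexity.

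Slowly converging relaxations are known to produce many boxes near an optimum. This cluster problem is analyzed by \citet{dk}, \citet{wsb}, and \citet{kb}, mainly by counting boxes of a prescribed width. Our upper bounds follow their approach. A lower bound needs a different argument, because a McCormick relaxation is accurate as soon as one of its two intervals is short, so that boxes of all shapes must be considered.

In this paper, we ask which representative function should be used and how much the choice matters. The best choice is
\[
  G(\theta,\alpha)=\max\Bigl\{\alpha\log\frac{\alpha}{1-\alpha},\ \theta+(1-\alpha)\log\frac{1-\alpha}{\alpha}\Bigr\}.
\]
Unlike $\phi(\theta)+\phi^*(\alpha)$, this function has a kink along the graph of the sigmoid. Because of the kink, a constraint violation~$\eta$ raises the optimal value by $O(\eta)$ instead of $\Theta(\sqrt\eta)$. Under quadratic growth, this yields trees of logarithmic size (Theorem~\ref{thm:upper}). Every smooth choice forces trees whose size is a power of~$1/\eps$, with an exponent that grows with the number of poisoning points not placed at vertices of the feature box (Theorem~\ref{thm:lower}). Both statements apply to instances with a single feature, for which we find the exact exponent (Theorem~\ref{thm:sep}).

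Section~\ref{sec:model} introduces the problem and its relaxations. Section~\ref{sec:ref} derives the new formulation and the error bounds, which we apply to spatial branch-and-bound in Section~\ref{sec:bb}. Section~\ref{sec:num} relates our findings to the published computations, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}

\subsection{Poisoning Attack}

Let $I=\{1,\dots,n\}$ index the clean observations and $K=\{n+1,\dots,N\}$ the $q=N-n\ge1$ poisoning points. Observation~$i$ has a fixed label $y_i\in\{0,1\}$, a sign $s_i=1-2y_i$, and features $x_i\in\{1\}\times[0,1]^{d-1}$ with $d\ge2$. An \emph{attack} is a choice of $x=(x_k)_{k\in K}$, and $\X$ is the set of all attacks. We write
\[
  \phi(\theta)=\log(1+e^\theta),\quad \sigma=\phi',\quad
  \phi^*(\alpha)=\alpha\log\alpha+(1-\alpha)\log(1-\alpha),
\]
and $\logit=\sigma^{-1}$. The clean loss is $L(\beta)=\sum_{i\in I}\phi(s_i\beta^\top x_i)$. For $\lambda>0$, the defender responds to~$x$ with
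\[
  \beta(x)=\argmin_{\beta\in\R^d}\Bigl\{L(\beta)+\sum_{k\in K}\phi(s_k\beta^\top x_k)+\lambda\norm{\beta}^2\Bigr\},
\]
and the attacker solves
\[
  z^*=\max_{x\in\X}z(x),\quad z(x)=L(\beta(x)).
\]
The defender's objective is smooth and $2\lambda$-strongly convex, so $\beta(\cdot)$ is smooth by the implicit function theorem. We lift an attack to $v(x)=(\beta(x),\theta(x),\alpha(x),h(x))$, where
\[
  \theta_i(x)=s_i\beta(x)^\top x_i,\quad \alpha_i(x)=\sigma(\theta_i(x)),\quad h_k(x)=\alpha_k(x)\,x_k
\]
for $i\in I\cup K$ and $k\in K$. The subvectors indexed by~$K$ are denoted by $\theta^p$ and~$\alpha^p$.

We fix a compact, full-dimensional \emph{root box}~$B_0$ for $v=(\beta,\theta,\alpha,h)$ whose $\alpha$-intervals lie in $[\underline\alpha,1-\underline\alpha]$ for some $\underline\alpha>0$. We assume that $B_0$ contains every~$v(x)$ and that its bounds on $\beta$, $\theta$, and~$\alpha$ are strict at these points. Each set of valid bounds of \citet[Section~3.4]{cps} gives such a box after an arbitrarily small enlargement.

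All norms are Euclidean. The positive constants $c$ and~$C$ may change from line to line. They, and the constants in asymptotic notation, may depend on the instance, the formulation, and~$B_0$.

\subsection{Gap Functions and Single-Level Formulations}

A \emph{gap function} is a convex function $g:\R\times(0,1)\to\R$ such that
\[
  \Delta_g(\theta,\alpha):=g(\theta,\alpha)-\alpha\theta\ge0,
\]
with equality if and only if $\alpha=\sigma(\theta)$. We call $g$ \emph{smooth} if it has a locally Lipschitz gradient. By Fenchel's inequality, $F(\theta,\alpha)=\phi(\theta)+\phi^*(\alpha)$ is a smooth gap function.

Let $Q$ be the polyhedron defined by
\begin{gather}
  \theta_i=s_i\beta^\top x_i,\quad i\in I,\notag\\
  h_{k,1}=\alpha_k,\quad 0\le h_{k,j}\le\alpha_k,\quad k\in K,\ j=2,\dots,d,\notag\\
  \sum_{i\in I}s_i\alpha_ix_i+\sum_{k\in K}s_kh_k+2\lambda\beta=0.\label{eq:stat}
\end{gather}
Every $v\in Q\cap B_0$ determines an attack $\hat x(v)=(h_k/\alpha_k)_{k\in K}$. We set
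\begin{align*}
  b_k(v)&=s_k\beta^\top h_k-\alpha_k\theta_k,\\
  \Gamma_g(v)&=\sum_{i=1}^Ng(\theta_i,\alpha_i)+2\lambda\norm\beta^2,\\
  f_g(v)&=-\sum_{i\in I}\phi^*(\alpha_i)-\sum_{k\in K}g(\theta_k,\alpha_k)-2\lambda\norm\beta^2,
\end{align*}
and consider the problem
\begin{equation}\tag{P$_g$}\label{P}
  \max_{v\in Q\cap B_0}\ f_g(v)\quad\text{s.t.}\quad \Gamma_g(v)\le0,\quad b_k(v)=0,\ k\in K.
\end{equation}
Here $f_g$ is concave and $\Gamma_g$ is convex. Problem~(P$_F$) is Formulation~(P3) of \citet{cps}, and their proof of exactness carries over to every~$g$.

\begin{lem}\label{lem:id}
For every $v\in Q\cap B_0$,
\begin{align}
  \Gamma_g(v)&=\sum_{i=1}^N\Delta_g(\theta_i,\alpha_i)-\sum_{k\in K}b_k(v),\label{eq:gamma}\\
  f_g(v)&=L(\beta)+\sum_{i\in I}(\Delta_g-\Delta_F)(\theta_i,\alpha_i)-\Gamma_g(v).\label{eq:obj}
\end{align}
The feasible set of~\eqref{P} is $\{v(x):x\in\X\}$, and $f_g(v(x))=z(x)$.
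\end{lem}

\begin{proof}
Multiplying~\eqref{eq:stat} by~$\beta^\top$ gives $2\lambda\norm\beta^2=-\sum_{i=1}^N\alpha_i\theta_i-\sum_kb_k(v)$, which proves~\eqref{eq:gamma}. Identity~\eqref{eq:obj} follows from $g-\phi^*=\phi+\Delta_g-\Delta_F$. If $v$ is feasible, then~\eqref{eq:gamma} forces $\alpha_i=\sigma(\theta_i)$ for all~$i$, and $\theta_k=s_k\beta^\top x_k$ holds for $x=\hat x(v)$. Thus \eqref{eq:stat} is the defender's optimality condition and $v=v(x)$. Conversely, $v(x)\in Q\cap B_0$, and all $b_k$, $\Delta_g$, and~$\Delta_F$ vanish there.
\end{proof}

\subsection{Relaxations and Certificates}

A \emph{box} is a subset of~$B_0$ that is a product of intervals, which need not be closed. For $p\in[\underline p,\overline p]$ and $u\in[\underline u,\overline u]$, the inequalities of \citet{mccormick} for $w=pu$ can be written as
\begin{equation}\label{eq:mc}
\begin{aligned}
  w-pu&\le\min\{(\overline p-p)(u-\underline u),\ (p-\underline p)(\overline u-u)\},\\
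  pu-w&\le\min\{(p-\underline p)(u-\underline u),\ (\overline p-p)(\overline u-u)\}.
\end{aligned}
\end{equation}
The \emph{relaxation} $R_g(B)$ consists of all $v\in Q\cap B$ with $\Gamma_g(v)\le0$ that have the following property. There are numbers $r_k$ and $w_{k,j}$ with $r_k=s_k\sum_jw_{k,j}$ that satisfy~\eqref{eq:mc} on~$B$ for the products $\alpha_k\theta_k$ and $\beta_jh_{k,j}$, respectively. The \emph{dual bound} of~$B$ is $U_g(B)=\sup\{f_g(v):v\in R_g(B)\}$, with $\sup\emptyset=-\infty$.

An \emph{$\eps$-certificate} is a finite cover of~$B_0$ by boxes~$B$ with $U_g(B)\le z^*+\eps$. We denote the smallest size of an $\eps$-certificate by~$S_g(\eps)$.

The leaves of a branch-and-bound tree that uses these relaxations and stops with absolute gap~$\eps$ form an $\eps$-certificate, whatever variables and points are chosen for branching. Tightening a bound by optimizing over the relaxation, with or without an objective cutoff, discards one further half-open box with dual bound at most $z^*+\eps$. Hence, $S_g(\eps)$ is a lower bound on the number of leaves plus the number of such tightening steps, even if an optimal attack is known from the start.

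\section{The Tightest Reformulation}\label{sec:ref}

We first determine the best gap function. We then compare how far nearly feasible points can be from feasible ones for this function and for smooth ones.

\subsection{The Largest Gap Function}

Let $\psi(\alpha)=\alpha\logit\alpha$. Since $\psi''(\alpha)=1/(\alpha(1-\alpha)^2)$, this function is strongly convex on $(0,1)$. Solving $\psi'(\alpha)=\logit\alpha+1/(1-\alpha)=0$ shows that its minimum is~$-W$, where $W=0.27846\ldots$ is defined by $We^W=1/e$. The minimum is attained at $\alpha_W=W/(1+W)$, and $\logit\alpha_W=-1-W$.

\begin{prop}\label{prop:G}
The function $G(\theta,\alpha)=\max\{\psi(\alpha),\,\theta+\psi(1-\alpha)\}$ is a gap function, and $g\le G$ holds for every gap function~$g$. Moreover,
\begin{equation}\label{eq:sharp}
  \Delta_G(\theta,\alpha)\ge|\alpha-\sigma(\theta)|.
\end{equation}
\end{prop}

\begin{proof}
As a maximum of convex functions, $G$ is convex. With $\zeta=\theta-\logit\alpha$, we have
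\[
  G(\theta,\alpha)=\psi(\alpha)+\max\{0,\zeta\},\quad
  \Delta_G(\theta,\alpha)=\max\{-\alpha\zeta,\,(1-\alpha)\zeta\},
\]
so $G$ is a gap function. The difference $\sigma(\theta)-\alpha$ is the integral of $\sigma(1-\sigma)$ from $\logit\alpha$ to~$\theta$. The integrand is at most $1-\alpha$ if $\zeta\ge0$ and at most~$\alpha$ if $\zeta\le0$. This proves~\eqref{eq:sharp}.

Now let $g$ be any gap function. It agrees with~$G$ if $\zeta=0$. Otherwise, let $t$ have the sign of~$\zeta$, let $|t|>|\zeta|$, and put $p=\zeta/t\in(0,1)$. The point
\[
  P_t=(1-p)\,(\logit\alpha,\alpha)+p\,(t,\sigma(t))
\]
is a convex combination of two points on the graph of~$\sigma$. Hence, $g(P_t)\le(1-p)\psi(\alpha)+\zeta\sigma(t)$. As $|t|\to\infty$, we have $P_t\to(\theta,\alpha)$, and the right-hand side tends to $\psi(\alpha)+\max\{0,\zeta\}$. Since a finite convex function on an open set is continuous, $g\le G$ follows.
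\end{proof}

The inequality $\psi(\alpha)\le\gamma$ is equivalent to $\alpha e^{-\gamma/\alpha}\le1-\alpha$. The epigraph of~$G$ is therefore described by two exponential cones. The standard description of~$F$ uses four, two for~$\phi$ and two for~$\phi^*$.

\begin{cor}\label{cor:dom}
For every gap function~$g$, every box~$B$, and every $\eps>0$, we have $U_G(B)\le U_g(B)$ and $S_G(\eps)\le S_g(\eps)$. Moreover,
\begin{equation}\label{eq:root}
  z^*\le U_G(B_0)\le n\log2+qW.
\end{equation}
\end{cor}

\begin{proof}
From $g\le G$ we obtain $\Gamma_g\le\Gamma_G$ and $f_G\le f_g$. For~\eqref{eq:root}, use $-\phi^*\le\log2$ and $G\ge\psi\ge-W$ in the definition of~$f_G$.
\end{proof}

The constant~$W$ is the one in the reachability threshold of \citet{lu}, from which the bound on~$z^*$ in~\eqref{eq:root} can also be deduced. The corollary shows that every relaxation of~(P$_G$) contains this information.

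\subsection{Error Bounds}

For $v\in Q\cap B_0$, we measure the violation of the nonlinear constraints by
\[
  \eta_g(v)=\max\{0,\Gamma_g(v)\}+\sum_{k\in K}|b_k(v)|.
\]

\begin{prop}\label{prop:err}
Let $v\in Q\cap B_0$ and $x=\hat x(v)$. Then
\[
  \norm{v-v(x)}+|f_g(v)-z(x)|\le
  \begin{cases}
    C\,\eta_G(v), & g=G,\\
    C\sqrt{\eta_F(v)}, & g=F.
  \end{cases}
\]
\end{prop}

\begin{proof}
Let $E=\sum_{i=1}^N|\alpha_i-\sigma(\theta_i)|+\sum_k|b_k|$. We have $s_k\beta^\top x_k=\theta_k+b_k/\alpha_k$. After subtracting~\eqref{eq:stat}, the gradient of the defender's objective at~$\beta$ thus equals
\[
  \sum_{i\in I}s_i\bigl(\sigma(\theta_i)-\alpha_i\bigr)x_i+\sum_{k\in K}s_k\bigl(\sigma(\theta_k+b_k/\alpha_k)-\alpha_k\bigr)x_k.
\]
Its norm is at most $\sqrt d\,E/\underline\alpha$. Strong convexity gives $\norm{\beta-\beta(x)}\le\sqrt d\,E/(2\lambda\underline\alpha)$. This implies, in turn, that $\norm{\theta-\theta(x)}$, $\norm{\alpha-\alpha(x)}$, and $\norm{h-h(x)}$ are at most~$CE$. As $f_g$ is Lipschitz on~$B_0$, the left-hand side of the claim is at most~$CE$.

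By~\eqref{eq:gamma}, $\sum_i\Delta_g(\theta_i,\alpha_i)\le\eta_g(v)$. For $g=G$, Inequality~\eqref{eq:sharp} yields $E\le2\eta_G(v)$. The function $\Delta_F(\theta,\cdot)$ has second derivative at least~$4$ and attains its minimum~$0$ at~$\sigma(\theta)$, so $\Delta_F\ge2(\alpha-\sigma(\theta))^2$. Since $\eta_F$ is bounded on~$B_0$, we get $E\le C\sqrt{\eta_F(v)}$.
\end{proof}

The square root cannot be avoided with a smooth gap function. The next lemma gains order~$t$ in the objective by violating one bilinear equation by order~$t^2$. It will be important that this can be any one of the $q$~equations.

\begin{lem}\label{lem:pert}
Let $g$ be smooth, let $z$ be nonconstant, and let $x^*$ be an optimal attack. There are $c_1,C_1>0$ such that, for all $x\in\X$ in a neighborhood of~$x^*$ and all $t>0$ below a fixed threshold, there is a point $v^t(x)\in Q\cap B_0$ with the following properties.
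\begin{enumerate}
\item[(a)] $\norm{v^t(x)-v(x)}\le C_1t$, and $b_k(v^t(x))=0$ for all $k\in K$.
\item[(b)] For each $k\in K$, decreasing the component~$\theta_k$ of $v^t(x)$ by $C_1t^2$ gives a point $v^{t,k}(x)\in Q\cap B_0$ with
\[
  \Gamma_g(v^{t,k}(x))\le0,\quad f_g(v^{t,k}(x))\ge z(x)+c_1t.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $u=\nabla L(\beta(x^*))=\sum_{i\in I}s_i\alpha_i(x^*)x_i$. If $u=0$, then $\beta(x^*)$ minimizes~$L$, and $z$ is constant. Hence $u\ne0$, and $\nabla L(\beta(x))^\top u\ge\norm u^2/2$ holds near~$x^*$. Define $v^t(x)$ by
\begin{align*}
  \beta&=\beta(x)+tu, &
  \theta_i&=s_i\beta^\top x_i,\quad i\in I\cup K,\\
  (\alpha^p,h)&=(\alpha^p(x),h(x)), &
  \alpha_i&=\alpha_i(x)-2\lambda t\,\alpha_i(x^*),\quad i\in I.
\end{align*}
The changes in $\beta$ and~$\alpha$ cancel in~\eqref{eq:stat}, so $v^t(x)\in Q$. All $b_k$ vanish, and $\norm{v^t(x)-v(x)}\le C_2t$ for some constant~$C_2$.

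Let $v'$ arise from $v^t(x)$ by decreasing~$\theta_k$ by some $\tau\in[0,t]$. Since $\theta_k$ does not occur in the description of~$Q$, we have $v'\in Q$. For small~$t$, we also have $v'\in B_0$, because $h$ is unchanged and the other bounds are strict. The functions $\Delta_g$ and $\Delta_F$ vanish on the graph of~$\sigma$ together with their gradients. By smoothness, there is a constant~$C_3$ such that $\sum_i\Delta_g$ and $\sum_i\Delta_F$ are at most $C_3t^2$ at every such~$v'$.

Set $C_1=\max\{C_2,C_3/\underline\alpha\}$ and $\tau=C_1t^2$, which is at most~$t$ for small~$t$. Then $b_k(v')=\alpha_k\tau\ge C_3t^2$, and~\eqref{eq:gamma} gives $\Gamma_g(v')\le0$. By~\eqref{eq:obj} and the convexity of~$L$,
\[
  f_g(v')\ge L(\beta(x)+tu)-C_3t^2\ge z(x)+\tfrac12\norm u^2t-C_3t^2.
\]
The claim follows with $c_1=\norm u^2/4$.
\end{proof}

\begin{cor}\label{cor:tol}
Let $z_g(\eta)=\max\{f_g(v):v\in Q\cap B_0,\ \eta_g(v)\le\eta\}$. As $\eta\to0$, we have $z_G(\eta)-z^*=O(\eta)$. If $z$ is nonconstant, then $z_F(\eta)-z^*=\Theta(\sqrt\eta)$.
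\end{cor}

\begin{proof}
Proposition~\ref{prop:err} gives the upper bounds. For the lower bound, take $v^{t,k}(x^*)$ with $t=\sqrt{\eta/C_1}$.
\end{proof}

\subsection{Other Loss Functions}

The linear growth in~\eqref{eq:sharp} is not special to the sigmoid.

\begin{prop}\label{prop:gen}
Let $\ell$ be a $C^3$ function with positive definite Hessian in a neighborhood of a compact convex set $\Theta\subset\R^p$. Let $G_\ell$ be the supremum of all affine functions of $(\theta,\alpha)$ that do not exceed $\alpha^\top\theta$ on the graph $\{(\theta,\nabla\ell(\theta)):\theta\in\Theta\}$. Then there is $c>0$ such that
\[
  G_\ell(\theta,\alpha)\ge\alpha^\top\theta+c\,\norm{\alpha-\nabla\ell(\theta)},\quad \theta\in\Theta,\ \alpha\in\R^p,
\]
with equality on the graph.
\end{prop}

\begin{proof}
Fix $\theta_0\in\Theta$, and let $\alpha_0=\nabla\ell(\theta_0)$ and $H=\nabla^2\ell(\theta_0)$. By strong convexity and Taylor's theorem, there are $c',c>0$, independent of~$\theta_0$, such that
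\[
  (\alpha-\alpha_0)^\top(\theta-\theta_0)\ge c'\norm{\theta-\theta_0}^2\ge c\,\norm{\alpha-\alpha_0-H(\theta-\theta_0)}
\]
on the graph. For every unit vector~$u$, the affine function
\[
  \alpha^\top\theta_0+\alpha_0^\top(\theta-\theta_0)+c\,u^\top\bigl(\alpha-\alpha_0-H(\theta-\theta_0)\bigr)
\]
therefore takes part in the supremum. Evaluating it at $(\theta_0,\alpha)$ and maximizing over~$u$ proves the inequality. On the graph, $G_\ell\le\alpha^\top\theta$ holds by definition.
\end{proof}

\section{Spatial Branch-and-Bound}\label{sec:bb}

We now turn the error bounds into bounds on the size of the tree. All asymptotic statements in~$\eps$ refer to $\eps\to0$ for a fixed instance.

\subsection{A Lower Bound for Smooth Gap Functions}

A feature $x_{k,j}$ is \emph{fractional} if $0<x_{k,j}<1$. The \emph{rank} of an attack is the rank, at this attack, of the Jacobian of $\theta^p(\cdot)$ with respect to the fractional features. Suppose that $r$~poisoning points each have a fractional feature~$j$ with $\beta_j(x)\ne0$. Then the rank is at least $r-d$, because the corresponding $r\times r$ submatrix is the sum of a nonsingular diagonal matrix and a matrix that factors through the derivative of~$\beta(\cdot)$.

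\begin{thm}\label{thm:lower}
Let $z$ be nonconstant, and let some optimal attack have rank~$m$. Then $S_g(\eps)=\Omega(\eps^{-m/2})$ for every smooth gap function~$g$, and in particular for $g=F$.
\end{thm}

\begin{proof}
Let $x^*$ be this attack. We may assume $m\ge1$. Choose a nonsingular $m\times m$ submatrix of the Jacobian, with rows $M\subseteq K$. For $\xi\in\R^m$, let $x(\xi)$ arise from~$x^*$ by adding~$\xi$ to the features that index its columns. Let $Y=\{\xi:\norm\xi\le\sqrt\eps\}$, where $\eps$ is small. By the inverse function theorem, the set
\[
  A=\bigl\{(\theta_k(x(\xi)))_{k\in M}:\xi\in Y\bigr\}\subset\R^m
\]
has volume at least $c\,\eps^{m/2}$. The smooth function $z(x(\cdot))$ has an interior maximum at~$0$, so $z(x(\xi))\ge z^*-C_0\eps$ on~$Y$ for some constant~$C_0$. We apply Lemma~\ref{lem:pert} with
\[
  t=(C_0+2)\,\eps/c_1,\quad \tau=C_1t^2\le1.
\]
All points $v^{t,k}(x(\xi))$ with $\xi\in Y$ then have objective value at least $z^*+2\eps$.

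Fix an $\eps$-certificate. Let $\xi\in Y$ and $x=x(\xi)$, and let $B$ be a box of the certificate that contains~$v^t(x)$. We claim that, for \emph{every} $k\in K$, one of the components $\alpha_k$ and~$\theta_k$ of $v^t(x)$ is within $2\sqrt\tau$ of an endpoint of its interval in~$B$.

Suppose that this fails for some~$k$. Then $v^{t,k}(x)\in B$, and its components $\alpha_k$ and~$\theta_k$ have distance at least $\sqrt\tau$ from all four endpoints. At this point, set $w_{l,j}=\beta_jh_{l,j}$ and $r_l=s_l\beta^\top h_l$ for all $l\in K$. These numbers equal the products they stand for, with the single exception
\[
  r_k-\alpha_k\theta_k=\alpha_k\tau\in[0,\tau].
\]
For this product, both right-hand sides in~\eqref{eq:mc} are at least~$\tau$. Hence $v^{t,k}(x)\in R_g(B)$ and $U_g(B)\ge z^*+2\eps$. This contradiction proves the claim.

Both $t$ and $\sqrt\tau$ are $O(\eps)$, and $\logit$ is Lipschitz on $[\underline\alpha,1-\underline\alpha]$. By the claim and Lemma~\ref{lem:pert}(a), $\theta_k(x)$ is therefore within $C\eps$ of one of four numbers that depend only on $B$ and~$k$. These are the endpoints of the $\theta_k$-interval and the logits of the endpoints of the $\alpha_k$-interval. Thus each box accounts for a part of~$A$ of volume at most $(8C\eps)^m$. The certificate consequently has at least $c\,\eps^{m/2}/(8C\eps)^m$ boxes.
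\end{proof}

The proof also covers branching on $r$ and~$w$, since it assigns the same values of these variables to $v^t(x)$ and $v^{t,k}(x)$. It does not cover additional cutting planes, or the propagation of $\alpha=\sigma(\theta)$ at the nodes, as these use information that is not contained in~$R_g(B)$.

\subsection{Upper Bounds}

We analyze a plain best-first method. It maintains a cover of~$B_0$ by closed boxes, starting with~$\{B_0\}$. In each step, it selects a box~$B$ with the largest dual bound and a maximizer~$v$ of~$f_g$ over~$R_g(B)$. If $f_g(v)\le z(\hat x(v))+\eps$, it stops. The cover is then an $\eps$-certificate, and $\hat x(v)$ is $\eps$-optimal. Otherwise, it subdivides~$B$, always using the same one of the following rules.
\begin{enumerate}
\item[(R1)] Halve all intervals of $\beta$, $\theta^p$, $\alpha^p$, and~$h$.
\item[(R2)] Quarter all intervals of~$\beta$, and halve those of $\theta^p$ and~$\alpha^p$.
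\end{enumerate}
We consider two quadratic growth conditions. Each asks for a constant $\kappa>0$ and a finite set~$Z$ such that, for all $x\in\X$,
\begin{align}
  z(x)&\le z^*-\kappa\dist(x,Z)^2,\tag{G1}\label{G1}\\
  z(x)&\le z^*-\kappa\dist\bigl((\beta(x),\theta^p(x)),Z\bigr)^2.\tag{G2}\label{G2}
\end{align}
Condition~\eqref{G1} is the usual nondegeneracy assumption in the analysis of the cluster problem. It implies~\eqref{G2}, which also allows a continuum of optimal attacks. Such a continuum arises if two equally labeled points of an optimal attack share two fractional coordinates, since their vectors~$h_k$ can then be shifted in opposite directions orthogonal to~$\beta$.

\begin{thm}\label{thm:upper}
The number of boxes generated by the method is
\begin{enumerate}
\item[(a)] $O(\log(1/\eps))$ for $g=G$ with \textup{(R1)}, if \eqref{G1} holds;
\item[(b)] $O(\eps^{-d/2})$ for $g=G$ with \textup{(R2)}, if \eqref{G2} holds;
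\item[(c)] $O(\eps^{-q(d-1)/2})$ for $g=F$ with \textup{(R1)}, if \eqref{G1} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Each subdivision creates a bounded number of boxes, so it suffices to count the subdivided ones. Let $B$ be such a box at depth $\log_2(1/\delta)$, let $v$ be the selected maximizer, and let $x=\hat x(v)$. Some box of the cover contains the lift of an optimal attack. Hence,
\begin{equation}\label{eq:sel}
  f_g(v)\ge z^*,\quad f_g(v)-z(x)>\eps.
\end{equation}
Under both rules, the two interval lengths of each bilinear term have a product of at most~$C\delta^2$. By~\eqref{eq:mc}, $\eta_g(v)\le C\delta^2$.

Let $g=G$. Proposition~\ref{prop:err} and~\eqref{eq:sel} yield
\[
  \eps<C\delta^2,\quad z^*-z(x)\le C\delta^2,\quad \norm{v-v(x)}\le C\delta^2.
\]
Under~\eqref{G1}, $x$ is within $C\delta$ of~$Z$. Since $v(\cdot)$ is locally Lipschitz, $v$ lies in one of $|Z|$ balls of radius~$C\delta$. The boxes of a given depth are cells of a grid with mesh size of order~$\delta$ in the branching variables, so each ball meets $O(1)$ of them. Only $O(\log(1/\eps))$ depths satisfy $\eps<C\delta^2$. This proves~(a).

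Under~\eqref{G2}, the subvector $(\beta,\theta^p,\alpha^p)$ lies in one of $|Z|$ balls of radius~$C\delta$. With (R2), the mesh size is of order~$\delta^2$ in~$\beta$ and of order~$\delta$ in $\theta^p$ and~$\alpha^p$. Each ball thus meets $O(\delta^{-d})$ cells. Summing over the depths with $\eps<C\delta^2$ proves~(b).

For $g=F$, the three inequalities hold with $C\delta$ in place of~$C\delta^2$. By~\eqref{G1}, $x$ is within $C\sqrt\delta$ of~$Z$. This part of~$\X$ is covered by $O(\delta^{-q(d-1)/2})$ balls of radius~$\delta$. Hence, $v$ lies in one of equally many balls of radius~$C\delta$, each of which meets $O(1)$ cells. Summing over the depths with $\eps<C\delta$ proves~(c).
\end{proof}

The exponent in~(b) does not depend on the budget, whereas the exponent in Theorem~\ref{thm:lower} can be as large as~$q/2$.

\subsection{Separation with a Single Feature}

It remains to show that the assumptions of both theorems can hold at the same time. We use $\lambda=1$, balanced poisoning labels, and a budget proportional to~$n$, as in the experiments of \citet{cps}.

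\begin{thm}\label{thm:sep}
Let $\rho\in(0,1]$ be rational. For every sufficiently large~$n$ such that $n$ and $q=\rho n$ are even, there is an instance with $d=2$, $\lambda=1$, and $q/2$ poisoning points of each label such that, for every root box,
\[
  S_G(\eps)=O(\log(1/\eps)),\quad S_F(\eps)=\Theta(\eps^{-q/2}).
\]
Moreover, $S_g(\eps)=\Omega(\eps^{-q/2})$ for every smooth gap function~$g$.
\end{thm}

\begin{proof}
We construct an instance that satisfies~\eqref{G1} with $Z=\{\bar x\}$, where $\bar x$ is an optimal attack of rank~$q$. Then $z$ is nonconstant, and Theorems~\ref{thm:lower} and~\ref{thm:upper} give all claims.

\emph{Step 1: The instance.}
Let $\chi(t)=t\sigma(t)=\psi(\sigma(t))$. We have $\chi\ge-W$, $\chi'(t)>0$ for $t>-1-W$, and $\chi(1+W)=1$. Define $t^*\in(0,1)$ by $\chi(t^*)=\rho W$, and fix $\gamma\in(0,t^*/3)$. The clean data consist of $n/2$ copies of $(1,\frac12+\gamma)$ with label~$0$ and $n/2$ copies of $(1,\frac12-\gamma)$ with label~$1$. Their two signed margins $t=(t_0,t_1)$ determine~$\beta$ through
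\[
  \beta_2=\frac{t_0+t_1}{2\gamma},\quad \beta_1=\frac{t_0-t_1-\beta_2}{2},
\]
and $\frac2nL(\beta)=\phi(t_0)+\phi(t_1)$. Let $\mu=4/n$. The scalar products of the defender's optimality condition with $\beta$ and with $(1,0)$ give
\begin{equation}\label{eq:two}
\begin{aligned}
  \chi(t_0)+\chi(t_1)+\mu\norm\beta^2+\frac2n\sum_{k\in K}\psi(\alpha_k)&=0,\\
  \sigma(t_0)-\sigma(t_1)+\mu\beta_1+\frac2n\sum_{k\in K}s_k\alpha_k&=0.
\end{aligned}
\end{equation}
The first equation shows that $\chi(t_0)$ and $\chi(t_1)$ are at most $(1+2\rho)W<1$. Thus, every attack leads to $t\in D:=(-\infty,1+W]^2$. Conversely, suppose that $(t,\alpha^p)$ satisfies~\eqref{eq:two}, that $\beta_2\ne0$, and that all numbers
\begin{equation}\label{eq:rec}
  x_{k,2}=(s_k\logit\alpha_k-\beta_1)/\beta_2
\end{equation}
lie in $[0,1]$. They then define an attack with response~$\beta$, because $\beta$ and $(1,0)$ span~$\R^2$.

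\emph{Step 2: A candidate.}
Restrict $\alpha_k=a_{y_k}$ to two values $a_0,a_1$. The last terms in~\eqref{eq:two} become $\rho(\psi(a_0)+\psi(a_1))$ and $\rho(a_0-a_1)$, so $n$ enters only through~$\mu$. The Lagrangian for maximizing $\phi(t_0)+\phi(t_1)$ subject to~\eqref{eq:two}, with multipliers $-\nu$ and~$\omega$, is $T(t)+\rho A_{1}(a_0)+\rho A_{-1}(a_1)$, where
\begin{align*}
  T(t)&=\sum_{l=0}^1\bigl(\phi(t_l)-\nu\chi(t_l)\bigr)+\omega\bigl(\sigma(t_0)-\sigma(t_1)\bigr)-\mu\bigl(\nu\norm\beta^2-\omega\beta_1\bigr),\\
  A_s(a)&=-\nu\psi(a)+s\omega a.
\end{align*}
For $\mu=0$, the KKT system is solved by
\begin{equation}\label{eq:base}
  t_0=t_1=t^*,\quad a_0=a_1=\alpha_W,\quad \omega=0,\quad \nu=\nu^*:=\frac1{1+t^*\sigma(-t^*)}.
\end{equation}
Indeed, the function $\pi=\phi-\nu^*\chi$ satisfies
\[
  \pi'(r)=\nu^*\sigma(r)\bigl(\chi(-r)-\chi(-t^*)\bigr).
\]
This formula also shows that $\pi''(t^*)<0$ and that $\pi$ is strictly increasing on $(-\infty,t^*]$ and strictly decreasing on $[t^*,1+W]$.

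At~\eqref{eq:base}, the Hessian of the Lagrangian in $(t,a_0,a_1)$ is diagonal and negative definite. The Jacobian of~\eqref{eq:two} with respect to~$t$ is the nonsingular matrix
\begin{equation}\label{eq:jac}
  \begin{pmatrix}\chi'(t^*)&\chi'(t^*)\\ \sigma'(t^*)&-\sigma'(t^*)\end{pmatrix}.
\end{equation}
The KKT system therefore has a nonsingular Jacobian. By the implicit function theorem, it has a solution $(\bar t,\bar a,\nu,\omega)$ for large~$n$, which tends to~\eqref{eq:base} as $n\to\infty$. The corresponding values in~\eqref{eq:rec} tend to $\frac12-s_k(1+W)\gamma/t^*\in(0,1)$. For large~$n$, they define an attack~$\bar x$ whose $q$~features $\bar x_{k,2}$ are all fractional. From now on, $T$ and $A_s$ refer to these multipliers.

\emph{Step 3: Global optimality and growth.}
Choose a closed ball $V\subset D$ around $(t^*,t^*)$ on which $T_0(t)=\pi(t_0)+\pi(t_1)$ has a negative definite Hessian. As $n\to\infty$, $T$ converges to~$T_0$ in $C^2(V)$. For large~$n$, it is thus strongly concave on~$V$ with maximizer~$\bar t$.

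On $D\setminus V$, the function~$T_0$ stays below $T_0(t^*,t^*)$ by a positive constant. Moreover, $T\le T_0+o(1)$ holds uniformly on~$D$, because $\chi$ and~$\sigma$ are bounded there and the last term of~$T$ is at most $\mu\omega^2/(4\nu)$. Since $T(\bar t)\to T_0(t^*,t^*)$, we obtain, for large~$n$,
\[
  T(t)\le T(\bar t)-c\min\{1,\norm{t-\bar t}^2\},\quad t\in D.
\]
Each $A_{s_k}$ is strongly concave with maximizer~$\bar a_{y_k}$. By~\eqref{eq:two}, every attack satisfies $\frac2nz(x)=T(t)+\frac2n\sum_kA_{s_k}(\alpha_k)$. Consequently,
\[
  z(x)\le z(\bar x)-c\min\Bigl\{1,\ \norm{t-\bar t}^2+\sum_{k\in K}(\alpha_k-\bar a_{y_k})^2\Bigr\}.
\]
By~\eqref{eq:rec}, $x$ is a Lipschitz function of $(t,\alpha^p)$ near the values belonging to~$\bar x$. As $\X$ is bounded, the minimum is at least $c\norm{x-\bar x}^2$. Hence, $\bar x$ is optimal and~\eqref{G1} holds.

\emph{Step 4: The rank.}
Consider a direction $(\dot x_{k,2})_{k\in K}$ in which the derivative of~$\theta^p$ vanishes at~$\bar x$. Then $\dot\alpha^p=0$. Differentiating~\eqref{eq:two} gives a homogeneous system for~$\dot t$ whose matrix tends to~\eqref{eq:jac}. For large~$n$, this implies $\dot t=0$ and $\dot\beta=0$. Thus $0=\dot\theta_k=s_k\beta_2\dot x_{k,2}$ for all~$k$, and the direction is zero. The rank of~$\bar x$ is therefore~$q$.
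\end{proof}

\section{Comparison with the Published Numerical Results}\label{sec:num}

We have not run a solver on~(P$_G$), but Estimate~\eqref{eq:root} can be evaluated by hand. \citet{cps} report dual bounds of four \textsf{SCIP} configurations after one hour, for eight datasets and four budgets. The values of $n$ and~$q$ follow from their splitting rule and agree with their analytic bound, which is approximately $(n+q)\log2$. Table~\ref{tab} shows the comparison for the largest budget.

\begin{table}[ht]
\centering
\caption{Best primal and dual bounds of \citet{cps} for a budget of $20\,\%$, and Estimate~\eqref{eq:root} rounded up. The smaller upper bound is in bold.}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
Dataset & $n$ & $q$ & Primal & Dual & $n\log2+qW$\\
\midrule
\textsf{Biopsy} & 205 & 41 & 78.78 & \textbf{134.1} & 153.6\\
\textsf{Smarket} & 375 & 75 & 267.85 & 311.8 & \textbf{280.9}\\
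\textsf{fgl} & 64 & 13 & 38.34 & 49.0 & \textbf{48.0}\\
\textsf{College} & 234 & 47 & 136.94 & \textbf{174.2} & 175.3\\
\textsf{OJ} & 321 & 64 & 189.30 & 249.1 & \textbf{240.4}\\
\textsf{Banknote} & 412 & 82 & 268.12 & 337.1 & \textbf{308.5}\\
\textsf{Ionosphere} & 106 & 21 & 67.50 & 83.3 & \textbf{79.4}\\
\textsf{Spambase} & 1380 & 276 & 998.70 & 1122.1 & \textbf{1033.4}\\
\bottomrule
\end{tabular}
\end{table}

The relative gap drops from $16.4\,\%$ to less than $4.9\,\%$ on \textsf{Smarket} and from $12.4\,\%$ to less than $3.5\,\%$ on \textsf{Spambase}. The estimate is also smaller for the other three budgets on \textsf{Smarket}, for $10\,\%$ and $15\,\%$ on \textsf{Spambase}, and for $15\,\%$ on \textsf{Banknote} and \textsf{Ionosphere}. The root relaxation of~(P$_G$) therefore improves on all reported dual bounds for at least 13 of the 32 instances.

The reported primal values of~(P$_F$) exceed those of the direct formulation by up to $0.02$, at a feasibility tolerance of~$10^{-6}$. Corollary~\ref{cor:tol} offers a possible explanation, which we have not checked against the computed solutions.

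\section{Conclusion}\label{sec:con}

The convex-analytic approach to poisoning admits many exact formulations, and the function~$G$ gives the tightest one. It keeps the nonconvexity confined to the bilinear terms of the poisoning points and has a linear error bound. The Fenchel gap has only a square-root error bound, and no branching rule on the variables compensates for this. Already with one feature, the tree can have size $\Theta(\eps^{-q/2})$ for the Fenchel gap and $O(\log(1/\eps))$ for~$G$.

Our bounds describe the dependence on the tolerance. Their constants can be exponential in $q$ and~$d$, so they do not show that the benchmark instances can now be solved. This requires a computational study. It is also open whether cutting planes that combine several bilinear equations can lower the exponent in Theorem~\ref{thm:lower}. Finally, Proposition~\ref{prop:gen} suggests the same replacement for other bilevel problems that are reformulated through a duality gap.

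\section*{Use of AI}

This paper, including its proofs, was written by Claude, an AI system developed by Anthropic.

\end{document}
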